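# Bayesian model predictive control under bounded disturbances: Polylogarithmic regret for nonlinear models with a tight complexity exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model predictive control (MPC) of an uncertain plant requires a model that is learned during operation. Bayesian MPC draws this model from the posterior before each episode. Its known regret bound after $T$ steps is of order $\sqrt{\dim_K\dim_E T}$, where $\dim_K$ and $\dim_E$ are the Kolmogorov and eluder dimensions of the model class. We show that the unchanged algorithm learns much faster under the bounded disturbances that are customary in constrained control. For uniform or truncated Gaussian noise, any prior, and nonlinear models with both dimensions at most $D$, the regret is of order $D^{7/4}$, up to logarithmic factors and a start-up term. No excitation is required. The exponent $7/4$ is optimal among all learning controllers when initial states may depend on the plant and on past operation. For noise densities that vanish at the boundary of their support, we obtain the optimal intermediate rates in $T$.

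**Keywords:** posterior sampling, predictive control, bounded disturbances, eluder dimension, regret bounds

## 1. Introduction

Plants that operate close to their physical limits are often controlled by MPC, which plans with a model and respects constraints explicitly. If the model or the objective contains unknown parameters, every experiment that reveals them costs performance. The question is how large this cost has to be.

Wabersich and Zeilinger (2020) proposed to sample the parameters from the posterior before each episode and to run the nominal MPC for that sample. Building on Osband and Van Roy (2014), they bounded the Bayesian regret after $N_E$ episodes of length $N$ by

$$
\mathrm{CR}(N_E)\le\tilde{\mathcal O}\Big(\sigma_\epsilon\sqrt{\dim_K(\ell)\dim_E(\ell)\,T}+L_V\sigma_w\sqrt{\dim_K(f)\dim_E(f)\,T}\Big),\qquad T=NN_E. \tag{1}
$$

Here $\ell$ is the stage cost, $f$ is the dynamics, $\sigma_\epsilon$ and $\sigma_w$ are sub-Gaussian noise levels, and $L_V$ is a Lipschitz constant of the cost-to-go.

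Later work added safety guarantees (Wabersich and Zeilinger, 2023) and sharpened the rates for linear, kernel and tabular models (Kakade et al., 2020; Fan and Ming, 2021; Flynn et al., 2026; Goo and Hong, 2026). These bounds still grow like $\sqrt T$, and for Gaussian noise (1) is tight already for linear models (Rusmevichientong and Tsitsiklis, 2010). Variance-dependent bounds for general models (Wang et al., 2025) become logarithmic when the randomness of the return vanishes, but not under persistent noise.

Constrained control usually assumes that disturbances lie in a known bounded set. Set-membership identification then converges at rate $1/T$, provided that the data are persistently exciting (Li et al., 2024; Zeng et al., 2025). The closest earlier result is due to Xu and Li (2026), who dispense with excitation. They prove a frequentist regret of order $D^3\log T$ for an optimistic algorithm in $D$-dimensional linear contextual bandits. Their proof tracks enclosing ellipsoids and relies on linearity.

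This paper treats Bayesian MPC with arbitrary nonlinear model classes. If the noise comes within distance $r$ of the boundary of its support with probability of order $r^\alpha$, $1\le\alpha\le2$, we replace each square root in (1) by

$$
\left(\frac{\dim_K\dim_E}{\min\{\dim_K,\dim_E\}^{(1-\alpha/2)^2}}\right)^{1/\alpha}T^{1-1/\alpha}. \tag{2}
$$

At $\alpha=2$ this is the rate in (1). At $\alpha=1$ the power of $T$ disappears, and the usual product $\dim_K\dim_E$ drops to $\dim_K^{3/4}\dim_E$ when $\dim_K\le\dim_E$. We construct a family of plants on which this exponent is attained.

Sections 2 to 4 describe the controller, the learning problem and the noise model. Section 5 derives the regret bound, and Section 6 gives the lower bounds.

## 2. Model predictive control as the reference policy

We consider the plant

$$
x(k+1)=f(x(k),u(k);\theta)+w(k),\qquad k=0,\dots,N-1,
$$

with state $x(k)\in\mathbb R^n$, input $u(k)\in\mathbb U$, parameter $\theta\in\Theta$, and stage cost $\ell(k,x,u;\theta)$. As in the setting of (1), $f$ and $\ell$ are bounded.

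Given a parameter $\vartheta$, the nominal MPC minimizes the remaining cost along the disturbance-free prediction of $f(\cdot;\vartheta)$, subject to input constraints and softened state constraints. It applies the first planned input, which we denote by $\pi_\vartheta(k,x)$. We write $V^\theta_{\vartheta,k}(x)$ for the expected cost-to-go of $\pi_\vartheta$ on the plant $\theta$, with $V^\theta_{\vartheta,N}=0$.

The upper bound uses no optimality property of $\pi_\vartheta$, so it also covers robust and approximately solved MPC. All sets and selections are taken to be measurable.

## 3. Problem formulation

The parameter $\theta$ is drawn from an arbitrary known prior. At each step, the controller observes the successor state and the stage cost, the latter with additive noise $\epsilon$. The pairs $(w,\epsilon)$ are i.i.d., have a known law, and are independent of $\theta$ and of the past.

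The initial state $x_e(0)$ of episode $e$ may be drawn from any known distribution that depends on $\theta$ and on the earlier data. This includes the i.i.d. initial states assumed for (1). Let $\mathbb D_e$ consist of $x_e(0)$ and all earlier observations. If $\pi_{\theta_e}$ is used in episode $e$, the regret is

$$
\mathrm{CR}(N_E)=\mathbb E\sum_{e=0}^{N_E-1}\Big(V^\theta_{\theta_e,0}(x_e(0))-V^\theta_{\theta,0}(x_e(0))\Big).
$$

For other learning controllers, the first term is replaced by the cost they incur. Throughout, $T=NN_E\ge2$, and $C$ denotes universal constants.

For $g\in\{\ell,f\}$ and $z=(k,x,u)$, we use three measures of the model class.

- The range is $c_g=\sup_{z,\vartheta,\vartheta'}\|g(z;\vartheta)-g(z;\vartheta')\|$.
- The covering number $M_g(\eta)$ is the least number of models in the class that approximate every model uniformly to within $\eta$. The Kolmogorov dimension is the growth rate of $\log M_g(\eta)$ in $\log(1/\eta)$.
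- The eluder dimension $\dim_E(g,\eta)$ (Russo and Van Roy, 2013) is the greatest length of a sequence $(z_i,\vartheta_i,\vartheta_i')$ such that, for some $\varepsilon\ge\eta$ and all $i$,

$$
\sum_{j<i}\|g(z_j;\vartheta_i)-g(z_j;\vartheta_i')\|^2\le\varepsilon^2<\|g(z_i;\vartheta_i)-g(z_i;\vartheta'_i)\|^2. \tag{3}
$$

## 4. Bayesian model predictive control with bounded noise

We analyze the algorithm of Wabersich and Zeilinger (2020) without modification.

> **Bayesian MPC.** In each episode $e=0,\dots,N_E-1$, draw $\theta_e$ from the posterior of $\theta$ given $\mathbb D_e$. Apply $u(k)=\pi_{\theta_e}(k,x(k))$ for $N$ steps and store the measurements.

Under bounded noise, a single residual outside the disturbance set refutes a model. The following condition quantifies how often this happens.

**Assumption 1.** Let $w$ stand for the noise with which $g$ is observed. There are $\alpha\in[1,2]$, $\sigma>0$, $\kappa\ge1$ and sets $\mathbb A_r$, $0<r\le c_g$, such that

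$$
\mathbb P(w+v\notin\mathbb A_r)\le T^{-3}\ \text{ if }\|v\|\le r/\kappa,
\qquad
\mathbb P(w+v\in\mathbb A_r)\le\exp(-(r/\sigma)^\alpha)\ \text{ if }\|v\|\ge r.
$$

In the following two standard cases, $\mathbb A_r$ is the support enlarged by a ball of radius $r/\kappa$, so the first probability is zero.

*Boxes.* Suppose that $|w_i|\le\bar w$ and $\mathbb P(\pm w_i>\bar w-s)\ge\min\{1,(s/s_0)^\alpha\}$ for all $i$ and $s>0$. Since $\|v\|\ge r$ forces $|v_i|\ge r/\sqrt n$ for some $i$, the assumption holds with $\kappa=2\sqrt n$ and $\sigma=2\sqrt n\,s_0$.

*Convex sets.* Suppose that the support $\mathbb W$ is convex, has diameter $b$, and contains a ball of radius $a$ around the origin. Let the density on $\mathbb W$ be at least $\underline q/\operatorname{vol}\mathbb W$, as for uniform or truncated Gaussian noise. Take $\kappa=4nb/a$.

For $r\le2b$ and $\|v\|\ge r$, considering chords parallel to $v$ shows that a fraction at least $r/(2b)$ of $\mathbb W+v$ lies outside $\mathbb W$. The relative volume of $\mathbb A_r\setminus\mathbb W$ is at most $(1+r/(\kappa a))^n-1\le r/(3b)$. For $r>2b$, the sets $\mathbb W+v$ and $\mathbb A_r$ are disjoint. The assumption therefore holds with $\alpha=1$ and $\sigma=6b/\underline q$.

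## 5. Improved bound on finite-time learning performance

We first reduce the regret to the prediction errors of the sampled models. Next, we count how often a sampled model can be wrong on past data. A second count shows that large errors are rarer than the entropy of the class suggests. The eluder dimension then turns these statements about past data into a regret bound.

The reduction is that of Osband and Van Roy (2014). It uses the following condition, which is the regularity assumption behind (1) with the absolute value moved outside the expectation.

**Assumption 2.** For all $\vartheta$, $k$ and all nominal successor states $x^+,\tilde x^+$,

$$
\big|\mathbb E_w\big[V^\vartheta_{\vartheta,k+1}(x^++w)-V^\vartheta_{\vartheta,k+1}(\tilde x^++w)\big]\big|\le L_V\|x^+-\tilde x^+\|.
$$

Number the steps $t=1,\dots,T$, so that step $t$ belongs to episode $e$ if $eN<t\le(e+1)N$. The pairs $(\theta_e,\mathbb D_e)$ and $(\theta,\mathbb D_e)$ have the same law. We may therefore replace $V^\theta_{\theta,0}$ by $V^{\theta_e}_{\theta_e,0}$ in the regret. Telescoping the recursion for $V^{\theta_e}_{\theta_e,k}$ along the actual trajectory gives

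$$
\mathrm{CR}(N_E)\le\mathcal E_\ell+L_V\mathcal E_f,\qquad
\mathcal E_g=\mathbb E\sum_e\sum_{eN<t\le(e+1)N}h_e(z_t), \tag{4}
$$

where $h_e(z)=\|g(z;\theta)-g(z;\theta_e)\|$.

Fix $g$ and write $c=c_g$, $g_t=g(z_t;\theta)$, and $y_t=g_t+w_t$ for the observation. Define

$$
\tau=\lceil5\log_2(4\kappa T)\rceil,\quad \eta=\frac{c\,2^{-\tau}}\kappa,\quad
d=\dim_E(g,\eta),\quad \beta=\log M_g(\eta)+\tau,\quad m=\min\{d,\beta\}. \tag{5}
$$

We may assume $c>0$ and $d\le T$, since otherwise $\mathcal E_g\le cd$. We work with the scales $\mathcal R=\{c2^{-i}:1\le i\le\tau\}$, the smallest of which is $r_{\min}$.

### Errors of the sampled model on past data

A *predictor* outputs a vector $a_t$ at each step, or abstains. It may use $z_1,y_1,\dots,y_{t-1},z_t$ and auxiliary randomness $\omega$ that is independent of the closed loop. Predictors occur only in the analysis.

A predictor is *refuted at scale $r$* once $y_t-a_t\notin\mathbb A_r$. By Assumption 1, even if $a_t$ also depends on $\theta$,

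$$
\mathbb P\big(\exists t:\ \|a_t-g_t\|\le r/\kappa\ \text{ and }\ y_t-a_t\notin\mathbb A_r\big)\le T^{-2}. \tag{6}
$$

**Lemma 1.** Fix a finite family $\mathcal P$ of predictors, a scale $r$ and an episode $e$. With probability at least $1-T^{-2}$, every predictor in $\mathcal P$ that is not refuted at scale $r$ by step $eN$ satisfies

$$
\#\{t\le eN:\|a_t-g(z_t;\theta_e)\|\ge r\}\le(\sigma/r)^\alpha(\log|\mathcal P|+\tau).
$$

Abstentions are not counted.

*Proof.* Consider first $\theta$ in place of $\theta_e$, and let $K_t$ be the count up to step $t$. Given $\theta$ and $\omega$, the process $\mathbf 1\{\text{not refuted by step }t\}\exp((r/\sigma)^\alpha K_t)$ is a supermartingale. Markov's inequality and a union bound give failure probability at most $\exp(-\tau)\le T^{-2}$. The event is determined by $(\theta,\mathbb D_e,\omega)$, which has the same law as $(\theta_e,\mathbb D_e,\omega)$. ∎

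Take for $\mathcal P$ a minimal $\eta$-net of the class. By (6), the net model closest to $g(\cdot;\theta)$ is refuted at no scale, except with probability $\tau T^{-2}$. Hence, with probability at least $1-2\tau T^{-2}$,

$$
\#\{t\le eN:h_e(z_t)\ge2r\}\le\beta(\sigma/r)^\alpha\qquad\text{for all }r\in\mathcal R. \tag{7}
$$

Using (7) alone would lead to the product $d\beta$. To do better, we build a smaller family of predictors for large $r$. Its members differ only in where they distrust one reference predictor, a randomized version of the halving algorithm (Littlestone, 1988).

**Lemma 2.** There is a predictor $\hat g_t$ that never abstains and satisfies, with probability at least $1-2\tau T^{-2}$,

$$
\sum_{t\le T}\min\{1,\|g_t-\hat g_t\|^2/\rho^2\}\le9\tau\beta\big(1+(\sigma/\rho)^\alpha\big)\qquad\text{for all }\rho\in[\sqrt T r_{\min},c].
$$

*Proof.* Let $\mathcal V_t$ be the set of net models that are refuted at no scale before step $t$. Let $\hat g_t$ be the prediction of a uniformly drawn member of $\mathcal V_t$, or zero if $\mathcal V_t$ is empty.

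Fix $r\in\mathcal R$ and put $\psi=1-\exp(-(r/\sigma)^\alpha)$. Let $K_t$ count the steps $s\le t$ with $\|g_s-\hat g_s\|\ge r$, and let $\phi$ be the fraction of $\mathcal V_t$ whose error at step $t$ is at least $r$. The draw is independent of $y_t$, so in conditional expectation step $t$ multiplies $|\mathcal V_t|\exp(\psi K_{t-1}/2)$ by at most

$$
(1-\phi\psi)\big(1+\phi(\exp(\psi/2)-1)\big)\le1.
$$

By Markov's inequality and (6), with the stated probability $\mathcal V_{T+1}$ is nonempty and $K_T\le2\beta/\psi\le2\beta(1+(\sigma/r)^\alpha)$ at every scale. Now sum the inequality

$$
\min\{a^2,\rho^2\}\le r_{\min}^2+\sum_{r\in\mathcal R,\ r\le\rho}4r^2\,\mathbf 1\{a\ge r\}
$$

over $a=\|g_t-\hat g_t\|$, and use $r^{2-\alpha}\le\rho^{2-\alpha}$. ∎

### A sharper count of large errors

Fix an error level $\delta\in[c/T,c]$ and put

$$
\gamma=1-\frac\alpha2,\qquad r_0=\delta m^{-\gamma/2},\qquad
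J=\beta m^{-\gamma^2}(\sigma/\delta)^\alpha+\frac\beta m+m^{\gamma^2}.
$$

Since $2-\alpha=2\gamma$ and $\alpha(1+\gamma)/2=1-\gamma^2$, we have

$$
\beta\sigma^\alpha r_0^{2-\alpha}\le J\delta^2,\qquad \beta(\sigma\sqrt m/r_0)^\alpha\le mJ. \tag{8}
$$

The next proof combines two known devices: predictors indexed by mistake times (Ben-David et al., 2009), and counting the points that a random subsample leaves undetermined (Karger et al., 1995). Related counting arguments occur in code sparsification (Brakensiek and Guruswami, 2025).

**Lemma 3.** Let $r\in\mathcal R$ with $r_0<r\le\delta$. There is a random set $U_r$ of steps, not depending on $e$, such that for each $e$, with probability at least $1-C\tau T^{-2}$,

$$
|U_r|\le C\kappa^2\tau^3dJ,\qquad
r^2\,\#\{t\le eN:\ t\notin U_r,\ h_e(z_t)\ge2r\}\le4\tau^2J\delta^2.
$$

*Proof.* Set

$$
\rho=\frac r{4\kappa\sqrt{m\tau}},\qquad p=\frac1{288\kappa^2\tau^2J},\qquad R=\frac\beta J+m\Big(\frac{r_0}r\Big)^\alpha+\tau.
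$$

Then $R\le2m+\tau\le4m\tau$, so $2\rho\sqrt R\le r/\kappa$. Moreover, $r\ge cT^{-5/4}$ and the choice of $\tau$ give $\rho\ge\sqrt Tr_{\min}$. By Lemma 2 and (8), with probability at least $1-2\tau T^{-2}$,

$$
\sum_{t\le T}\min\{1,\|g_t-\hat g_t\|^2/\rho^2\}\le144\kappa^2\tau^2\big(\beta+mJ(r_0/r)^\alpha\big)=\frac{R-\tau}{2p}.
$$

Let $S$ contain each step with probability $p$, independently of everything else. We use the bound $\mathbb E\exp(X)\le\exp(2\mathbb EX)$ for $X\in[0,1]$. Except with further probability $T^{-2}$, it gives

$$
\sum_{t\in S}\min\{1,\|g_t-\hat g_t\|^2/\rho^2\}\le R. \tag{9}
$$

For a set $E$ of steps, define

$$
\mathcal C_t(E)=\Big\{\vartheta:\sum_{s\in S\setminus E,\ s<t}\|g(z_s;\vartheta)-\hat g_s\|^2\le R\rho^2\Big\}.
$$

Predictor $E$ outputs an element of $\{g(z_t;\vartheta):\vartheta\in\mathcal C_t(E)\}$ if this set is nonempty and has diameter at most $r/\kappa$. Otherwise it abstains.

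Let $E^*=\{s\in S:\|g_s-\hat g_s\|>\rho\}$, and let $U_r$ be the set of steps at which predictor $E^*$ abstains. Under (9), we have $|E^*|\le R$ and $\theta\in\mathcal C_t(E^*)$ for all $t$. Every output of predictor $E^*$ is then within $r/\kappa$ of $g_t$. Its output at step $t$ uses only the part of $E^*$ before $t$, so (6) applies. It is thus not refuted, except with further probability $T^{-2}$.

We now bound $|U_r|$. Under (9), each $t\in(U_r\cap S)\setminus E^*$ has two parameters in $\mathcal C_t(E^*)$ whose predictions at $z_t$ differ by more than $r/\kappa$. Their squared differences on the earlier steps of $S\setminus E^*$ sum to at most $4R\rho^2\le(r/\kappa)^2$. These steps form a sequence as in (3), so $|U_r\cap S|\le d+R$.

Whether $t\in U_r$ is decided independently of whether $t\in S$. Since $1-p+p\exp(-1)\le\exp(-p/2)$, exposing $S$ step by step yields

$$
\mathbb E\exp\big(p|U_r|/2-|U_r\cap S|\big)\le1.
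$$

Except with probability $T^{-2}$, we obtain $|U_r|\le2(d+R+\tau)/p\le C\kappa^2\tau^3dJ$.

Finally, apply Lemma 1 to the predictors with $|E|\le R$, of which there are at most $(T+1)^R\le\exp(\tau R)$. Predictor $E^*$ is among them, so the count in the statement is at most $2\tau R(\sigma/r)^\alpha$. The three terms of $R$ satisfy

$$
r^{2-\alpha}\sigma^\alpha\frac\beta J\le m^{\gamma^2}\delta^2\le J\delta^2,\qquad
m\sigma^\alpha r_0^\alpha r^{2-2\alpha}\le\beta\sigma^\alpha r_0^{2-\alpha}\le J\delta^2,\qquad
\tau r^{2-\alpha}\sigma^\alpha\le\tau J\delta^2.
$$

The middle estimate uses $\alpha\ge1$ and $r>r_0$. Hence $r^{2-\alpha}\sigma^\alpha R\le2\tau J\delta^2$, which completes the proof. ∎

### From past errors to regret

Let $U$ be the union of the sets $U_r$. Call episode $e$ *good* if (7) and the conclusions of Lemma 3 hold at all their scales. This fails with probability at most $C\tau^2T^{-2}$. For $a\ge0$,

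$$
\min\{a^2,\delta^2\}\le4r_{\min}^2+\sum_{r\in\mathcal R,\ r\le\delta}16r^2\,\mathbf 1\{a\ge2r\}.
$$

Use (7) and (8) for $r\le r_0$, and Lemma 3 for $r>r_0$. In a good episode this gives

$$
\sum_{t\le eN,\ t\notin U}\min\{h_e(z_t)^2,\delta^2\}\le65\tau^3J\delta^2. \tag{10}
$$

We finish with the counting argument of Russo and Van Roy (2013). Consider, in order, the steps $t\notin U$ that lie in a good episode $e$ and have $h_e(z_t)>\delta$. Append each to the first list $\mathcal L$ with $\sum_{s\in\mathcal L}h_e(z_s)^2\le\delta^2$, opening a new list if necessary.

By (3), no list has more than $d$ entries. A list that is passed over either contains a step of the current episode or contributes at least $\delta^2$ to (10). There are therefore at most $N+65\tau^3J$ lists.

Adding the steps in $U$ and those in episodes that are not good, the expected number of steps with error above $\delta$ is at most $\min\{T,\ dN+C\kappa^2\tau^4dJ\}$. The quantity $\mathcal E_g$ is the integral of this expected number over $\delta\in[0,c]$, and the interval $[0,c/T]$ contributes at most $c$. On the remaining interval we use $d\beta/m=\max\{d,\beta\}$, $\gamma^2\le1/4$, and

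$$
\min\{T,K(\sigma/\delta)^\alpha\}\le\frac{\sigma K^{1/\alpha}T^{1-1/\alpha}}\delta\qquad\text{with }K=d\beta m^{-\gamma^2}.
$$

Together with (4), this proves the main result.

**Theorem 1.** Let Assumption 1 hold for $\epsilon$ and for $w$, and let Assumption 2 hold. For every prior, Bayesian MPC satisfies $\mathrm{CR}(N_E)\le\mathcal E_\ell+L_V\mathcal E_f$, where

$$
\mathcal E_g\le C\kappa^2\tau^5\left[\sigma\left(\frac{d\beta}{m^{(1-\alpha/2)^2}}\right)^{1/\alpha}T^{1-1/\alpha}+c\big(dN+\beta+dm^{1/4}\big)\right].
$$

The quantities on the right are those of Assumption 1 and (5) for the respective $g$. If $g$ is known, then $\mathcal E_g=0$.

For a class of finite Kolmogorov dimension, $\beta$ is of order $\dim_K\log T$, which gives (2). The two errors are bounded separately. If one noise is merely sub-Gaussian, its term from (1) can be used instead. For the convex disturbance sets of Section 4, we obtain the following special case.

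**Corollary 1.** Let both noises have densities bounded away from zero on convex compact supports, and let Assumption 2 hold. If $d,\beta=\tilde{\mathcal O}(D)$ for both $\ell$ and $f$, then

$$
\mathrm{CR}(N_E)=\tilde{\mathcal O}\big((1+L_V)(D^{7/4}+ND)\big).
$$

Here $\tilde{\mathcal O}$ hides powers of $\log T$ and constants that depend on the noise laws and the ranges.

The total cost of learning is thus polylogarithmic in the number of episodes, although the noise persists and no input is chosen for excitation.

For uniform and truncated Gaussian disturbances, Assumption 2 holds automatically, even if the MPC law is discontinuous (compare Fan and Ming, 2021). Indeed, the total variation distance between $w$ and $w+v$ is at most a constant times $\|v\|$, and the cost-to-go is bounded. We may then also evaluate the same controllers with the indicator of a constraint violation as the cost. Under the conditions of Corollary 1, the expected number of violations exceeds that of the MPC with true parameters by at most a polylogarithmic amount.

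## 6. Worst-case examples

Our first example shows that the powers of $T$ and $d$ in Theorem 1 are necessary, even with a fixed initial state. It follows the usual lower bound argument for multi-armed bandits.

**Proposition 1.** Let $1\le\alpha<2$ and $4\le d\le T$, and let $\epsilon$ have density proportional to $(1-\epsilon^2)^{\alpha-1}$ on $[-1,1]$. There is a prior on $d$ costs, of eluder dimension at most $d$, for which every learning controller has regret at least $c_\alpha d^{1/\alpha}T^{1-1/\alpha}$. The constant $c_\alpha>0$ depends only on $\alpha$.

*Proof.* Take trivial dynamics, $\mathbb U=\{1,\dots,d\}$, $\theta$ uniform on $\mathbb U$, and $\ell=-v\mathbf 1\{u=\theta\}$. The squared Hellinger distance between $\epsilon$ and $\epsilon+v$ is at most a constant times $v^\alpha+v^2\int_v^1s^{\alpha-3}ds$, which is $O_\alpha(v^\alpha)$.

Put $j=\lceil4T/d\rceil$, and let $v$ be a sufficiently small multiple of $(d/T)^{1/\alpha}$. The first $j$ observations of input $\theta$ can then be coupled to those under the zero cost, with failure probability at most $1/4$. Under the zero cost, the inputs are independent of $\theta$, and at most $d/4$ of them are used more than $j$ times. Hence $\mathbb P(u_t=\theta)\le1/d+1/4+1/4\le3/4$, and the regret is at least $Tv/4$. ∎

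The second example shows that the exponent $7/4$ is necessary. In it, an unknown input earns a reward. Weak additional signals keep the eluder dimension small but tell the controller almost nothing about that input.

**Plant.** Let $q$ be a large integer, $A=2q^2$ and $D=\lceil1000q^2\log q\rceil$. The state has three blocks, of dimensions $1$, $1$ and $D$. The disturbance is uniform on $[-1,1]^2\times\mathbb B$, where $\mathbb B\subset\mathbb R^D$ is the centered ball of radius $\sqrt D$.

We take $N=2$ and $\mathbb U=\{1,\dots,A\}$. The cost is known. It is zero at $k=0$, and at $k=1$ it is minus the first state coordinate, clipped outside the reachable range. Thus $L_V=1$.

The parameter $\theta=(\lambda,b,\iota)$ has three independent parts:

- $\lambda$ is uniform on $\Lambda=\{1,\dots,A\}^q$.
- $b\in\{-1,0,1\}^{q\times A}$ has i.i.d. entries, equal to $+1$ and to $-1$ with probability $1/(2q)$ each. It is conditioned to have at most $4q^2$ nonzero entries.
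- $\iota$ is uniform on a set of $\lceil\exp(D/40)\rceil$ elements.

For large $q$ we have $\log|\Theta|\le D/20$.

An initial state encodes a *context* $(j,F,B,\xi)$. It consists of a phase $j\le q$, a set $F\subseteq\mathbb U$ of used inputs, tables $B_{i,a}:\Lambda\to\{-1,0,1\}$ for $i<j$ and $a\in\mathbb U$, and a map $\xi:\Theta\to\{\pm D^{-1/2}\}^D$. The finitely many contexts are encoded by distinct integers of size at least $2$ in the second coordinate.

A parameter *fits* the context if $B_{i,a}(\lambda)=b_{i,a}$ for all $i<j$ and all $a$. A context is *regular* if it has two properties:

1. $\|\xi(\vartheta)-\xi(\vartheta')\|\ge1$ whenever $\vartheta\ne\vartheta'$.
2. For any $D$ of its tables and any forest on $\Lambda$ with $D$ edges, the endpoints of some edge receive different values in more than $8q$ of these tables.

At a regular context and input $a$, set

$$
f=\Big(\sqrt q\,\mathbf 1\{a=\lambda_j,\ a\notin F\},\ \ \tfrac12b_{j,a}\mathbf 1\{a\notin F\},\ \ s\,\xi(\theta)\Big),
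\qquad s=\begin{cases}D^{-1/2}&\text{if }\theta\text{ fits},\\1&\text{otherwise}.\end{cases} \tag{11}
$$

At all other states, $f=0$. The range satisfies $c_f^2\le q+5$.

**Noise condition.** Let $w'$ be uniform on a centered ball in $\mathbb R^D$ whose squared radius lies in $[D,2D]$. Comparing densities shows that $|w_1'|$ is stochastically smaller than the modulus of a centered Gaussian of variance $4$. In particular, $\mathbb P(|w'_1|\ge s)\le\exp(-c_0(s+s^2))$ for a universal $c_0>0$. The ball and its translate by $v$ share a fraction $\mathbb P(|w'_1|\ge\|v\|/2)$ of their volume.

Put $\kappa=C_0\sqrt{\log T}$ and $\chi=10(r/\kappa)\sqrt{\log T}+(r/\kappa)^2$. Let $\mathbb A_r$ be the product of $[-1-r/\kappa,1+r/\kappa]^2$ and the ball of squared radius $D+\chi$. For $r\le c_f$ and large $C_0$ we have $\chi\le D$.

The Gaussian tail bound gives the first part of Assumption 1. For the second, note that $\|v\|\ge r$ forces some block of $v$ to have norm at least $r/\sqrt3$. If it is a scalar block, the probability of remaining in $\mathbb A_r$ is at most $\exp(-r/4)$. If it is the third block, this probability is at most

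$$
(1+\chi/D)^{D/2}\,\mathbb P\big(|w_1'|\ge r/\sqrt{12}\big)\le\exp\big(\chi/2-c_0(r+r^2)/12\big).
$$

For large $C_0$, Assumption 1 therefore holds with $\alpha=1$ and a universal $\sigma$.

**Lemma 4.** The class (11) has eluder dimension at most $10D$ at every resolution.

*Proof.* Suppose that a sequence as in (3) has length $10D+1$. All its contexts are regular, and $\varepsilon^2<q+5$. In the third block, distinct parameters always differ by at least $D^{-1/2}$. They differ by at least $1/2$ if one of them does not fit.

Discard the first $5D+1$ elements. For each remaining pair, the third block on the discarded points contributes more than $5$ to the sum in (3). This has two consequences. First, $\varepsilon^2>5$, so the pair differs in the first block at its own point. Second, it agrees in the first block at all earlier points, since otherwise $\varepsilon^2>q+5$.

The $5D$ remaining points thus have distinct indices $(j,a)$, each with $a\notin F$. The edges $\{\lambda,\lambda'\}$ of their pairs form a forest. Indeed, on a cycle, the function $\mathbf 1\{\lambda_j=a\}$ of the earliest edge would change along exactly one edge. Moreover, each pair differs by $1/2$ or more at no more than $4\varepsilon^2\le8q$ earlier points.

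Sort the first $3D$ remaining points by phase. Let $P^-$ be the lowest $D$ of them and $P^+$ the highest $D$. A phase has only $A\le D$ indices, so every phase in $P^-$ strictly precedes every phase in $P^+$.

Each of the last $2D$ pairs fails to fit at no more than $8q$ points of $P^+$. At some context in $P^+$, at most $16q\le D$ of these pairs therefore fail to fit. Choose $D$ pairs that fit there. Their second blocks on $P^-$ are given by the tables of this context, and each pair differs in at most $8q$ of these $D$ tables. This contradicts regularity. ∎

**Initial states.** There are $q$ phases of $q^2$ episodes each. Afterwards, the initial state is the origin. The set $F$ contains the inputs already used in the current phase, and $\xi$ is drawn uniformly afresh in every episode.

At the end of phase $j$, let $\mu_{j,a}$ be the posterior of $b_{j,a}$ under the unconditioned prior, given the second coordinate observed when $a$ was first used. If $a$ was not used, it is the prior. Set $B_{j,a}(\lambda)=b_{j,a}$ at the true $\lambda$, and draw all other entries of $B_{j,a}$ independently from $\mu_{j,a}$. The true parameter always fits.

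**Lemma 5.** Every learning controller has regret at least $(1/2-o(1))\,q^{7/2}$ over these $q^3$ episodes.

*Proof.* We use two auxiliary experiments. In Experiment I, $b$ is not conditioned, $\xi$ is defined on all triples, and (11) applies at every context. This experiment can be coupled to the actual one unless $b$ has more than $4q^2$ nonzero entries or an irregular context occurs. Experiment II further replaces the observed third blocks by independent copies of $Y=D^{-1/2}X+w'$. Here $X$ is uniform on $\{\pm D^{-1/2}\}^D$ and $w'$ is uniform on $\mathbb B$.

*The two experiments are close.* Let $\varpi(y)=\mathbb P(y-D^{-1/2}X\in\mathbb B)$. The information density of $(X,Y)$ is $I=-\log\varpi(Y)\ge0$. With $X'$ an independent copy of $X$,

$$
\mathbb E\exp(I)\le(1+1/D)^D\le3,\qquad
\mathbb E[1-\exp(-I)]=\mathbb P\big(w'+D^{-1/2}(X-X')\notin\mathbb B\big)\le CD^{-1/2}.
$$

The first bound compares the volume of the support of $Y$ with that of $\mathbb B$. The second uses the overlap formula above and the bounded density of $w_1'$. For $L\ge0$ we have $I\le(1+L)(1-\exp(-I))+\exp(I-L)$. Taking $L=\log D$ gives $\mathbb EI\le CD^{-1/2}\log D$, so $q^3\,\mathbb EI=o(D)$.

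We use the following soft covering bound (Cuff, 2013). If one of $M$ i.i.d. codewords is chosen uniformly and sent through a channel, the expected total variation distance between the output law and its average over codebooks is at most

$$
\mathbb P(\text{information density}>L)+\tfrac12\sqrt{\exp(L)/M}.
$$

Given $(\lambda,b)$, the index $\iota$ selects such a codeword of length $q^3$. For $L=D/80$, the bound is $o(1)$ by Markov's inequality. The rest of the closed loop depends on $\iota$ only through the third blocks. Hence the joint laws of $(\lambda,b)$ and the data in the two experiments differ by $o(1)$.

*Regret in Experiment II.* Given $\lambda$ and the observations through phase $j$, the variables $b_{j,a}$ are independent with laws $\mu_{j,a}$. All entries of the new tables are therefore independent with these laws, whatever $\lambda$ is. Consequently, nothing that the controller sees depends on $\lambda_j$ before it uses that input in phase $j$. It tries at most $q^2=A/2$ inputs in the phase, so it misses $\lambda_j$ with probability at least $1/2$. In that case it loses $\sqrt q$ in each of the $q^2$ episodes. No episode has negative regret.

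*Regularity in Experiment II.* The array $b$ has at most $4q^2\le D/2$ nonzero entries with probability $1-o(1)$. By Hoeffding's inequality, property 1 fails in some episode with probability at most $q^3|\Theta|^2\exp(-D/8)=o(1)$.

Call a table *uncertain* unless its observation lay outside $[-1,1]$, which requires $b_{j,a}\ne0$. For an uncertain table, the value $0$ and at least one of $\pm1$ remain possible. No atom of $\mu_{j,a}$ then exceeds $1-1/(2q)$.

Fix a forest with $D$ edges and expose such a table outward from the roots. Each edge receives different values with conditional probability at least $1/(2q)$. The number $Z$ of these edges thus satisfies $\mathbb E[\exp(-Z)\mid\text{past}]\le\exp(-D/(4q))$.

Now also fix $D$ table indices. The probability that at least $D/2$ of these tables are uncertain and that they produce at most $8qD$ differences in total is at most $\exp(8qD-D^2/(8q))$. There are at most $(qA)^DA^{2qD}\le\exp(5qD\log q)$ choices of indices and forest. Since $D\ge1000q^2\log q$, property 2 holds throughout with probability $1-o(1)$.

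The actual experiment is therefore within $o(1)$ of Experiment II in total variation. The accumulated loss lies in $[0,q^{7/2}]$, and the claim follows. ∎

Since $q^2\ge D/(C\log D)$, Lemmas 4 and 5 give the following result.

**Theorem 2.** For arbitrarily large $D$, there is a learning problem as in Section 3 with the following properties:

- The cost is known, $N=2$ and $L_V=1$.
- The disturbance is uniform on a convex set and satisfies Assumption 1 with $\alpha=1$, $\sigma=O(1)$ and $\kappa=O(\sqrt{\log T})$.
- The dynamics have range $O(D^{1/4})$, and $\dim_E(f,\eta)$ and $\log M_f(\eta)$ are $O(D)$ for all $\eta$.

For $N_E\ge D^{3/2}$, every learning controller has

$$
\mathrm{CR}(N_E)\ge C^{-1}(D/\log D)^{7/4}.
$$

On these plants, Theorem 1 gives $\tilde{\mathcal O}(D^{7/4})$, and its additive term is only $\tilde{\mathcal O}(D^{3/2})$. Bayesian MPC is therefore optimal on them up to logarithmic factors.

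## 7. Conclusion

Bounded disturbances change the learning rate of Bayesian MPC for nonlinear models. When the noise density is bounded away from zero on a convex support, the regret is polylogarithmic in time and grows with the power $7/4$ of the model complexity. This power is optimal in the setting of Section 3, and the powers of time and of the eluder dimension are optimal for every $\alpha<2$.

The example behind the exponent $7/4$ uses a high-dimensional state and initial states that depend on the plant. We do not know whether a smaller exponent is possible for i.i.d. initial states or in fixed state dimension. We also do not know whether the entropy exponent is tight for $1<\alpha<2$. The analysis assumes exact posterior sampling under a known noise law.
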